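# A planted clique lower bound for tracking Projective DNF with changing projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projective DNFs can be revised with logarithmically many mistakes per edit. Assuming the planted clique conjecture, we show that they cannot be tracked at a comparable cost in polynomial time, even without noise, if the projection of a term may be chosen anew among its literals as the formula changes. For terms of at most $w=n^\beta$ literals, with $0<\beta\le 1/2$ fixed, $O(w\log n)$ mistakes per edit suffice, and under the conjecture $w^{1-\varepsilon}$ do not, for any $\varepsilon>0$.

## 1 Introduction

A learner seldom starts from nothing, and the rule it is trying to learn seldom stays the same forever. Learning theory has a model for each of these observations. In *theory revision* the learner is handed a formula that is a few edits away from a fixed target. In *tracking* the target is edited while learning is in progress. In both models one counts wrong predictions, and one would like to pay only for the edits, not for the parts of the formula that were left alone.

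This paper compares the two models for projective DNFs, which Valiant [18] introduced in his study of biologically plausible learning. Each term of a $k$-projective DNF ($k$-PDNF) contains $k$ literals, its projection, with the following property: on inputs that satisfy the projection, the whole formula agrees with that term. Such formulas can be learned by two layers of Littlestone's Winnow [13].

Revision of this class is well understood. Sloan, Szörényi and Turán [17] revise a $k$-PDNF over $n$ variables with $O(k\log n)$ mistakes per edit, and Sloan and Szőrényi [16] give a revision algorithm that tolerates false labels. Winnow is also the standard tool for tracking: Auer and Warmuth [3] use it to track a disjunction with $O(\log n)$ mistakes per edit. Sloan and Szőrényi therefore close their paper by asking how revision and tracking are related, and whether their algorithm can be modified so that it also tracks projective formulas. We read this as asking for a bound of the kind in [3]: polylogarithmically many mistakes per edit, plus a start-up cost.

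We show that, under the planted clique conjecture, no polynomial-time algorithm has such a bound when projections may change. Let terms have at most $w=n^\beta$ literals, where $0<\beta\le1/2$. Suppose that the learner knows the first target exactly, that all labels are correct, and that the target is edited at most once in $w^{1-\varepsilon}$ trials. The learner can still be forced to err on almost half of the trials. This holds for every fixed $k\ge1$.

The freedom to change projections needs a comment. A DNF may be projective in more than one way, and we let the choice vary over time. Any two consecutive targets in our construction are either the same DNF or at revision distance 1 in the sense of [16]. The lower bound depends on this freedom, and does not apply if each term must keep one projection for its whole life.

Three unconditional upper bounds, all for correct labels, put the result in context. First, one polynomial-time algorithm revises with $O(k\log n)$ mistakes per edit and tracks with $O(w\log n)$, using the same edit operations. So revision and tracking are separated, and the exponent in the lower bound is optimal: one edit costs about as much as learning an entire term again. Second, with unlimited time $O(k\log n)$ mistakes per edit suffice for tracking, so the obstacle is computational. Third, some restriction on $\beta$ is necessary. On runs of polynomial length, $(nw)^{2/5}$ mistakes per edit suffice up to logarithmic factors, which is less than $w$ when $\beta>2/3$.

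The closest earlier lower bounds that we know concern other online problems. Awasthi et al. [4] derive regret lower bounds for online local learning from planted clique. Assos et al. [2] use planted cliques in hypergraphs to show hardness of tracking a small set of experts in online convex optimization. Ma et al. [15] give low-degree evidence of hardness for drifting halfspaces with noisy labels. In our setting the target must explain every label, whereas a planted clique explains only a small part of a graph. Overcoming this is the main step of the proof.

Section 2 contains the definitions. The lower bound is proved in Section 3 and the upper bounds in Section 4. Section 5 discusses the techniques and some open problems.

## 2 Preliminaries

Vectors are set in bold face, $[N]=\{1,\dots,N\}$, and $n\ge2$. We identify a term with its set of literals, and write $\tau\oplus\tau'$ for the symmetric difference.

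A *marked formula* is a DNF $\varphi=\tau_1\vee\dots\vee\tau_L$ together with distinct sets $\rho_i\subseteq\tau_i$ of exactly $k$ literals each. We call $\rho_i$ the *projection* of $\tau_i$, and $\tau_i\setminus\rho_i$ its *subterm*. The formula is a *$k$-PDNF* if

$$\rho_i\wedge\varphi\equiv\tau_i\qquad\text{for } i=1,\dots,L. \tag{1}$$

Requiring distinct projections loses nothing, since by (1) two terms with the same projection would be equivalent. By negation, all our results also hold for the projective CNFs of [16].

An *edit* of a marked formula is one of the following operations:

1. deleting a term;
2. adding a term that consists of a projection only;
3. adding a literal to a subterm, or deleting one from it;
4. choosing another $k$ literals of a term as its projection.

The first three are the unit operations of [16]. The fourth does not change the DNF, so it would be free in the general edit distance for DNFs [8]. Charging for it only strengthens the lower bound.

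We work in the mistake bound model [13]. A *run* starts from a $k$-PDNF $\varphi_0$, which is given to the learner. Before trial $t$ the formula may undergo some edits, unseen by the learner, and the result $\varphi_t$ must be a $k$-PDNF. The learner then receives an instance $\mathbf x_t\in\{0,1\}^n$, makes a prediction, and sees the label $y_t=\varphi_t(\mathbf x_t)$. We write $T$ for the number of trials and $Z$ for the number of edits. Revision is the special case in which all edits precede the first trial.

Runs are fixed in advance and contain no false labels. Our lower bound therefore also applies to noise tolerant learners, whatever they pay for a false label. A learner, possibly randomized, is *efficient* if for fixed $k$ it spends time polynomial in $n$ and $t$ on trial $t$. By using a clock, we may assume that this time bound holds on every sequence of labeled instances.

Let $G(m,1/2)$ be the uniformly random graph on $m$ vertices. Let $G(m,1/2,K)$ be obtained from it by placing a clique on $K$ uniformly chosen vertices. We use the following standard assumption (see [1, 11, 12]).

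**Planted clique conjecture.** *For no constant $0<\eta<1/2$ is there a randomized polynomial-time algorithm that, as $m\to\infty$, accepts $G(m,1/2,\lceil m^{1/2-\eta}\rceil)$ with probability $1-o(1)$ and accepts $G(m,1/2)$ with probability $o(1)$.*

We also use a result of Diaconis and Freedman [7, Theorem 4]. For an urn with $a$ balls of two colors, the sequences of colors in $j$ draws with and without replacement are within total variation distance $4j/a$.

## 3 Lower bound and analysis

In Section 3.1 we show that a PDNF can store many conjunctions and switch any one of them on with four edits. In Section 3.2 we describe an adversary that reuses these conjunctions in a way that an efficient learner cannot exploit.

We describe the case $k=1$. For larger $k$, add the same $k-1$ new variables to every projection and set them to 1 in every instance.

### 3.1 Switching a term on and off

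We use variables $x_1,\dots,x_N$, $p_1,\dots,p_L$ and $z$. Any further variables are always 0. Given sets $C_1,\dots,C_L\subseteq[N]$, put

$$c_i=\bigwedge_{j\ne i}\bar p_j\ \wedge\bigwedge_{v\in C_i}x_v .$$

The formula has $L$ terms. Term $i$ is always in one of the following five forms, where the projection is underlined:

$$\underline{p_i}\,\bar z\,c_i\ \longleftrightarrow\ \underline{p_i}\,c_i\ \longleftrightarrow\ \underline{p_i}\,z\,c_i\ \longleftrightarrow\ p_i\,\underline{z}\,c_i\ \longleftrightarrow\ \underline{z}\,c_i. \tag{2}$$

Each arrow is one edit in either direction. The term is *off* in the first form and *on* in the last. At any time, all terms except at most one will be off. Then every term contains the negation of the projection of every other term, so (1) holds.

Every form in (2) contains $p_i$ or $z$. Hence the *idle instance*, in which $z$ and all $p_i$ and $x_v$ are 0, always has label 0. If term $i$ is on, then an instance with $z=1$ and $p_1=\dots=p_L=0$ has label $\bigwedge_{v\in C_i}x_v$.

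In the initial formula $\varphi_0$, all terms are off and all $C_i$ are empty.

### 3.2 The adversary—Algorithm HardRun

Fix rational numbers $0<\varepsilon<\beta\le1/2$ and an integer $c\ge1$, and let $\eta=\varepsilon/4$. All parameters are functions of an integer $m$, which will be the size of a planted clique instance. Asymptotic statements in this section are for $m\to\infty$. Put

$$K=\lceil m^{1/2-\eta}\rceil,\qquad \theta=\frac{K-1}{m-1},\qquad \ell=\lceil\ln m\rceil,\qquad n=\lceil m^{(1/2+2\eta)/\beta}\rceil,$$

$$N=\lfloor m/\ell^7\rfloor,\qquad L=\lceil \ell^2/\theta\rceil,\qquad W=\lfloor\theta N/\ell^2\rfloor,\qquad \Delta=\lfloor W/\ell^3\rfloor .$$

Thus $L=m^{1/2+\eta+o(1)}$, while $\theta N$, $W$ and $\Delta$ are all $m^{1/2-\eta-o(1)}$. We have $n\ge m^{1+4\eta}$ and $n^\beta\ge m^{1/2+2\eta}$. Also $n^{\beta-\varepsilon}=O(m^{1/2-2\eta})$, because $(1/2+2\eta)(1-\varepsilon/\beta)\le1/2+2\eta-\varepsilon$. So for large $m$,

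$$N+L+k\le n,\qquad k+L+2\theta N\le n^\beta,\qquad \Delta\ge n^{\beta-\varepsilon}. \tag{3}$$

Partition $[N]$ into blocks $J_1,\dots,J_W$, each of size at least $\lfloor N/W\rfloor$. A *pause* consists of $\Delta$ trials with the idle instance and label 0. The adversary is displayed as Algorithm 1. All its random choices are independent.

**Algorithm 1** HardRun. Repeat the following *phase* $n^c$ times.

1. For each $i\in[L]$ draw sets $R_i,C_i\subseteq[N]$, including each element with probability $\theta$.
2. Draw a uniformly random matrix $M\in\{0,1\}^{N\times N}$. Then set to 1 every entry in the rectangles $R_1\times C_1,\dots,R_L\times C_L$.
3. Present $\lceil4\theta NL\rceil$ pauses.
4. For $r=1,\dots,N$, present four pauses, then *batch* $r$, then four more pauses. Batch $r$ has one trial for each $b=1,\dots,W$. Its label $y$ is a fair coin. Its instance has $z=1$, $p_1=\dots=p_L=0$, and

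$$x_v=\begin{cases}1&\text{if } v\notin J_b,\\ M_{r,v}&\text{if } v\in J_b\text{ and }y=1,\\ 1-M_{r,v}&\text{if } v\in J_b\text{ and }y=0.\end{cases}$$

A phase has $NW$ batch trials and $O(\ell^2N\Delta)=o(NW)$ idle trials. In particular, $n^c\le T\le n^{c+2}$ for large $m$.

**Theorem 1** *Assume the planted clique conjecture. Fix integers $k,c\ge1$, rational numbers $0<\varepsilon<\beta\le1/2$ and $\delta>0$, and an efficient learner. For infinitely many $n$ there is a run over $n$ variables, using edits of types 3 and 4 and having $n^c\le T\le n^{c+2}$, such that*

- *every target is a $k$-PDNF with at most $n^\beta$ terms, each of at most $n^\beta$ literals;*
- *every edit comes at least $n^{\beta-\varepsilon}$ trials after the start and after the previous edit;*
- *the expected number of mistakes of the learner is at least $(1/2-\delta)T$.*

The proof rests on two lemmas. The first says that HardRun almost always produces a legal run. The second says that predicting its labels is as hard as detecting a planted clique.

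**Lemma 2** *With probability $1-o(1)$, the output of HardRun is a run from $\varphi_0$ that uses edits of types 3 and 4 and has the first two properties in Theorem 1.*

**Proof:** A given row lies in none of the $R_i$ with probability $(1-\theta)^L\le\exp(-\ell^2)$. A block has at least $N/(2W)\ge\ell^2/(2\theta)$ elements, so a given $C_i$ misses a given block with probability at most $\exp(-\ell^2/2)$. By the Chernoff bound, $|C_i|>2\theta N$ has probability at most $\exp(-\theta N/3)$. Over all phases there are polynomially many such events. With probability $1-o(1)$ none occurs, and we assume this from now on.

We make at most one edit at the end of each pause, and no other edits. During step 3, replace the sets $C_i$ of the previous phase (initially empty) by the new ones. This takes at most $4\theta NL$ edits. For batch $r$, choose $i$ with $r\in R_i$. Use (2) to switch term $i$ on during the four pauses before the batch, and off during the four pauses after it.

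By Section 3.1, all targets are projective and all idle instances are labeled correctly. Consider trial $b$ of batch $r$, with label $y$. For $v\in C_i$ we have $M_{r,v}=1$. Hence $x_v=y$ on the nonempty set $C_i\cap J_b$, and $x_v=1$ on the rest of $C_i$. The target therefore takes the value $y$. The bounds on size and spacing follow from (3). □

**Lemma 3** *Let $\delta>0$ be rational. Suppose that for all large $m$ an efficient learner, given $\varphi_0$, errs in expectation on at most a $1/2-\delta$ fraction of the batch trials of HardRun. Then the planted clique conjecture is false.*

**Proof:** We concentrate on one batch, and remove one at a time the few rectangles that meet its row.

*Step 1: a sequence of experiments.* Choose a phase $q$ and a row $r$ uniformly at random. Let $I=\{i_1<i_2<\cdots\}$ be the set of indices $i$ with $r\in R_i$ in phase $q$. *Experiment $j$* runs the learner on HardRun with one change: in step 2 of phase $q$, the rectangles with indices $i_{j+1},i_{j+2},\dots$ are left out. Let $h_j$ be the expected fraction of mistakes in batch $r$ of phase $q$.

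In experiment 0, no rectangle meets row $r$. This row is then uniform and independent of everything presented before batch $r$. The trials of the batch use disjoint parts of the row, and complementing a uniform string leaves it uniform. So each label in the batch is independent of its instance and all earlier trials taken together. Hence $h_0=1/2$.

Let $\Lambda=2\ell^2$. The size of $I$ is binomial with mean $\theta L\le\ell^2+1$, so $\Pr[|I|>\Lambda]=o(1)$ by Chebyshev's inequality. When $|I|\le\Lambda$, experiment $\Lambda$ leaves out nothing. Therefore, for large $m$,

$$h_0-h_\Lambda\ge\delta/2. \tag{4}$$

*Step 2: a test for one rectangle.* A *planted matrix* is a uniform $N\times N$ matrix in which the entries of a rectangle $R\times C$ have been set to 1. Here $1\in R$, and every other row and every column is included independently with probability $\theta$.

For an $N\times N$ matrix $Y$, define a random variable $f(Y)\in[0,1]$ as follows. Choose $q$, $r$ and the sets $R_i,C_i$ of all phases as above, and choose $j\in[\Lambda]$ uniformly. If $j>|I|$, return 0. Otherwise, form the matrix of phase $q$ from $Y$ by exchanging rows 1 and $r$, and then setting to 1 all rectangles except those with indices $i_j,i_{j+1},\dots$. Generate everything else as in HardRun, run the learner, and return its fraction of mistakes in batch $r$ of phase $q$. This takes time polynomial in $m$.

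Condition on $q$, $r$, $I$ and $j$, with $j\le|I|$. If $Y$ is uniform, we have performed experiment $j-1$. If $Y$ is planted, then after the exchange of rows its rectangle has exactly the conditional distribution of $R_{i_j}\times C_{i_j}$, so we have performed experiment $j$. When $j>|I|$, the two experiments coincide. Averaging and using (4), we get

$$\mathbb E f(\text{uniform})-\mathbb E f(\text{planted})=\frac1\Lambda\sum_{j=1}^\Lambda(h_{j-1}-h_j)\ge\gamma,\qquad\text{where }\gamma=\frac{\delta}{4\ell^2}. \tag{5}$$

*Step 3: a test for a clique.* Let $G$ be a graph on $m$ vertices, and let $g=\ell^6$. For each vertex $u$ do the following. Take, in a fixed way, $g$ disjoint groups of $2N-1$ vertices other than $u$. This is possible because $2gN\le2m/\ell$. Let $Y_a$ be the adjacency matrix whose rows are $u$ followed by $N-1$ vertices of group $a$, and whose columns are the other $N$ vertices of that group. Draw fresh uniform matrices $U_1,\dots,U_g$. Using independent coins for each evaluation of $f$, compute

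$$D_u=\frac1g\sum_{a=1}^g\bigl(f(U_a)-f(Y_a)\bigr).$$

Accept $G$ if $D_u>\gamma/2$ for some $u$.

By Hoeffding's inequality, an average of $g$ independent variables in $[-1,1]$ differs from its mean by $\gamma/2$ or more with probability at most

$$2\exp(-g\gamma^2/8)=2\exp(-\delta^2\ell^2/128)=o(1/m).$$

If $G$ is drawn from $G(m,1/2)$, then for each $u$ the $Y_a$ are independent and uniform, so $D_u$ has mean 0. By a union bound over $u$, we accept with probability $o(1)$.

If $G$ is drawn from $G(m,1/2,K)$, let $u$ be a uniformly chosen vertex of the clique. Given $u$, the rest of the clique is a uniform $(K-1)$-subset of the other $m-1$ vertices. By the result of Diaconis and Freedman, the clique memberships of the vertices in the $g$ groups are within total variation distance $O(1/\ell)$ of independent coins of bias $\theta$. With independent memberships, the $Y_a$ are independent planted matrices, and $D_u$ has mean at least $\gamma$ by (5). So we accept with probability $1-o(1)$. □

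**Proof of Theorem 1:** Suppose that, for all large $n$, the learner makes fewer than $(1/2-\delta)T$ expected mistakes on every run of the stated kind. By Lemma 2, its expected fraction of mistakes on HardRun is at most $1/2-\delta+o(1)$. A $1-o(1)$ fraction of all trials are batch trials, so for large $m$ its expected fraction of mistakes on those is at most $1/2-\delta/2$. Lemma 3 now contradicts the conjecture. □

**Corollary 4** *Assume the planted clique conjecture, and let $k,c,\varepsilon,\beta$ be as in Theorem 1. No efficient learner makes at most $n^{\beta-\varepsilon}Z+n^c$ expected mistakes on all runs, with edits of types 1–4, whose terms have at most $n^\beta$ literals.*

**Proof:** Apply Theorem 1 with $\varepsilon/2$, $c+1$ and $\delta=1/4$. The resulting runs have $Z\le T/n^{\beta-\varepsilon/2}$ and $T\ge n^{c+1}$. The proposed bound is then $o(T)$, but the learner makes at least $T/4$ expected mistakes. □

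## 4 Algorithms and analysis

We now prove the upper bounds. The efficient algorithms have the two-level structure of [16, 17, 18]. Section 4.1 gives the subroutine, Section 4.2 the overall algorithm, and Section 4.3 an improvement for long terms. Section 4.4 treats unlimited time.

### 4.1 Shifting disjunctions—Algorithm FloorWinn

FloorWinn is Winnow with a lower bound on the weights, as in [3]. It has $d$ Boolean inputs and is given an initial set $S_0\subseteq[d]$. Let $\mu$ be the largest power of 2 that is at most $1/(2d)$. The weight $u_j$ starts at 1 if $j\in S_0$, and at $\mu$ otherwise.

Call an input *active* if it equals 1. The algorithm predicts 1 exactly when the active weights sum to at least 1. After a mistake with label 1 (a *promotion*) it doubles the active weights. After a mistake with label 0 (a *demotion*) it replaces each active $u_j$ by $\max(u_j/2,\mu)$.

The next lemma is a version of the bound of [3] that starts from $S_0$. We include its short proof.

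**Lemma 5** *Let $S_1,S_2,\ldots\subseteq[d]$ be arbitrary, and let $D=\sum_t|S_t\oplus S_{t-1}|$. If $y_t=0$, let $a_t$ be the number of active inputs in $S_t$. If $y_t=1$, let $a_t$ be 1 when $S_t$ has no active input, and 0 otherwise. Put $A=\sum_ta_t$. Then FloorWinn makes $O(A+D\log(2d))$ mistakes.*

**Proof:** The weights are always powers of 2 in $[\mu,1]$, since a promoted weight is less than 1. With $S$ denoting the current set, consider

$$\Phi=\sum_{j\in S}\log_2(1/u_j),\qquad \Psi=\sum_{j\notin S}(u_j-\mu).$$

Both are nonnegative and start at 0.

Changing one element of $S$ raises $\Phi$ by at most $\log_2(1/\mu)$. A demotion raises it by at most $a_t$, and a promotion lowers it by at least $1-a_t$. So the number $P$ of promotions is at most $A+D\log_2(1/\mu)$.

A promotion, or a change of one element of $S$, raises $\Psi$ by at most 1. A demotion never raises it. A demotion with $a_t=0$ lowers it by at least $\sum_{j\text{ active}}(u_j-\mu)/2\ge1/4$. So there are at most $A+4(P+D)$ demotions. □

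To learn a term, use one input per literal, active when the literal is false, and complement the labels and predictions. Started from $\tau_0$, this version learns any term $\tau$ with $|\tau\oplus\tau_0|\le j$ with at most $M_j=O(j\log n)$ mistakes.

### 4.2 Algorithm TrackPDNF

A *unit for $\rho$*, where $\rho$ is a set of $k$ literals, is a predictor that sees only the trials satisfying $\rho$. On other trials it outputs 0, and these outputs are not counted as its mistakes.

TrackPDNF has a unit $U(\rho,\tau_0,j)$ for every $\rho$, every $j\in[2n]$, and every $\tau_0$ that is empty or a term of $\varphi_0$. This unit runs the term version of FloorWinn from $\tau_0$. It restarts whenever it has made $M_j+1$ mistakes since its last start. For $j>2n$, we take $U(\rho,\tau_0,j)$ to mean $U(\rho,\tau_0,2n)$.

On the top level runs one more copy of FloorWinn, which makes the predictions. Its inputs are the terms of $\varphi_0$ and the outputs of the units, and its initial set consists of the terms of $\varphi_0$. There are $n^{O(k)}$ inputs, so the algorithm is efficient.

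**Theorem 6** *On a run in which all edits precede the first trial, TrackPDNF makes $O(Zk\log n)$ mistakes. On any run whose terms have at most $w$ literals, it makes $O(Zw\log n)$ mistakes.*

The first statement extends the bound of [17] to edits of type 4. For the proof, follow each term through its edits, counting its creation as one of them. A *stretch* is a maximal nonempty interval of trials that follows an edit of a term, and during which that term exists and is not edited again. There are at most $Z$ stretches. During a stretch of a term $\tau$ with projection $\rho$, every trial satisfying $\rho$ is labeled by $\tau$, by (1).

**Lemma 7** *Assign to each stretch a unit for the projection that the term has in that stretch. If the assigned units make a total of $A'$ mistakes during their stretches, then the top level makes $O(A'+Zk\log n)$ mistakes.*

**Proof:** Let $S_t$ consist of the terms of $\varphi_0$ that have not yet been edited or deleted, and the units assigned to the stretches containing $t$. Each edit accounts for at most one removal and one insertion, so $D\le2Z$.

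If $y_t=0$, every active input in $S_t$ is an assigned unit that errs. If $y_t=1$, some term of $\varphi_t$ is true, and its input in $S_t$ is active unless it is a unit that errs. Hence $A\le A'$, and Lemma 5 applies. □

**Proof of Theorem 6:** Consider a stretch of a term $\tau$ with projection $\rho$. If $|\tau\oplus\tau_0|\le j$, then $U(\rho,\tau_0,j)$ makes at most $2M_j+1$ mistakes in the stretch: at most $M_j+1$ until its first restart, and at most $M_j$ afterwards.

Define the *origin* of a term to be its form in $\varphi_0$, or the empty term if it was created later. After $e\ge1$ edits, a term differs from its origin in at most $k+e-1\le ke$ literals.

If all edits precede the first trial, each edited term has at most one stretch. Assign to it $U(\rho,\tau_0,ke)$, where $\tau_0$ is its origin and $e$ is its number of edits. Then $A'=O(Zk\log n)$.

For the second statement, assign $U(\rho,\emptyset,w)$ to every stretch. Then $A'=O(Zw\log n)$, and $k\le w$. In both cases Lemma 7 finishes the proof. □

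### 4.3 Long terms

Suppose now that the learner knows upper bounds $w\le n$ on the length of terms and $T$ on the number of trials. Put

$$\lambda=\max\bigl\{8,\ \lceil\log_2(2n+1+(2n)^kT)\rceil\bigr\},\qquad s=\lceil n^{3/5}w^{-2/5}\rceil,\qquad B=\lceil(64ws\lambda^2)^{2/3}\rceil .$$

Then $B\ge32\lambda\ge256$, $2n/s=O(B)$, and $B=O((nw)^{2/5}\lambda^{4/3})$.

We add to TrackPDNF one more unit $V(\rho)$ for each $\rho$. These units work in *epochs* and share a *pool* of vectors, initially empty.

At the start of an epoch no literal is *cleared*. After a mistake with label 1, the unit clears all literals that are false in the instance. In each trial, let $\mathbf a\in\{0,1\}^{2n}$ indicate the literals that are false and not cleared.

If $\mathbf a$ has more than $s$ ones, the unit predicts 0. A mistake then clears more than $s$ new literals, so there are at most $2n/s$ such mistakes per epoch.

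The other trials are *light*. On them the unit consults *bettors*, each of whom starts the epoch with capital 1 and names a *stake* in each light trial:

- for each literal $v$, a bettor with stake $a_v$;
- one bettor with stake $-1/2$;
- for each $\mathbf g'$ in the pool at the first trial of the epoch, a bettor with stake $(\mathbf g'\cdot\mathbf a)/(s\lambda\sqrt B)$.

The unit predicts 0 exactly when the sum of the stakes, weighted by capital, is nonnegative. Let $\sigma=1$ for label 0 and $\sigma=-1$ for label 1. After a mistake on a light trial, each capital is multiplied by $1+\sigma\cdot\text{stake}$. The epoch ends after $B$ such mistakes, and the sum $\mathbf g=\sum\sigma\mathbf a$ over these mistakes is put into the pool. Each epoch thus has $O(B)$ mistakes.

**Theorem 8** *With these units added, TrackPDNF spends time polynomial in $n^k$ and $T$. It makes $O\bigl(Z(nw)^{2/5}(k\log n+\log T)^{4/3}\bigr)$ mistakes on every run of at most $T$ trials whose terms have at most $w$ literals.*

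The idea is that the vectors from different epochs of one term have small inner products, yet all correlate with that term. So there cannot be many of them.

**Lemma 9** *In every completed epoch, with vector $\mathbf g$:*

- *(a) $|g_v|\le\lambda$ for all $v$, and $\|\mathbf g\|^2\le\lambda sB$;*
- *(b) at least $B/3$ of the light mistakes have label 0;*
- *(c) $\mathbf g'\cdot\mathbf g\le s\lambda^2\sqrt B$ for every $\mathbf g'$ that was in the pool at the first trial of the epoch.*

**Proof:** By induction, (a) holds for the vectors already in the pool. So stakes of the third kind have absolute value at most $1/\sqrt B$, and all capitals stay nonnegative. By the prediction rule, a mistake does not increase the total capital. There are at most $2^\lambda$ bettors, so no capital ever exceeds $2^\lambda$.

Consider the light mistakes with $a_v=1$. At most one of them has $\sigma=-1$, and it is the last, because it clears $v$. Each of the others doubles the capital of bettor $v$. Hence $-1\le g_v\le\lambda$. Since $\sum_v|g_v|\le sB$, (a) follows.

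If (b) failed, the bettor with stake $-1/2$ would end with capital more than $(3/2)^{2B/3}(1/2)^{B/3}=(9/8)^{B/3}>2^\lambda$.

For (c), use $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. The logarithm of the final capital of bettor $\mathbf g'$ is at least $(\mathbf g'\cdot\mathbf g)/(s\lambda\sqrt B)-1$. It is also at most $\lambda\ln2\le\lambda-1$. □

**Proof of Theorem 8:** The time bound is immediate. Let $H=\lfloor B/(12\lambda)\rfloor$, and note that $H\ge B/(24\lambda)\ge\sqrt B/(2\lambda)$.

Divide the edits of each term into consecutive groups of $H$, the last possibly shorter. A stretch belongs to the group of the last edit of its term before it. To stretches of the first group assign $U(\rho,\tau_0,k+H)$, where $\tau_0$ is the origin of the term. This costs $O((k+H)\log n)=O(B)$ mistakes per stretch. To all other stretches assign $V(\rho)$.

Call a completed epoch *inner* if all its trials lie in one stretch to which its unit is assigned. Apart from its inner epochs, a stretch meets at most two epochs of its unit. It therefore suffices to show that there are at most $Z$ inner epochs, since Lemma 7 then gives $O(ZB)$ mistakes.

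Consider an inner epoch in a stretch of a term $\tau$. No literal of $\tau$ is ever cleared in it. So $\mathbf a$ meets $\tau$ when the label is 0, and avoids $\tau$ when the label is 1. By (b), $\sum_{v\in\tau}g_v\ge B/3$. Let $\tau^*$ be the form of the term in the first stretch of the same group. Since $|\tau\oplus\tau^*|\le H$, part (a) gives

$$\sum_{v\in\tau^*}g_v\ge B/3-\lambda H\ge B/4 .$$

Let $\mathbf g_1,\dots,\mathbf g_\nu$ be the vectors of the inner epochs of one group. These epochs occupy disjoint intervals of time, so (c) applies to every pair. By the Cauchy–Schwarz inequality and the choice of $B$,

$$\frac{\nu^2B^2}{16}\le w\,\|\mathbf g_1+\dots+\mathbf g_\nu\|^2\le \nu w\lambda sB+\nu^2ws\lambda^2\sqrt B\le\nu w\lambda sB+\frac{\nu^2B^2}{64}.$$

Hence $\nu\le32w\lambda s/B\le\sqrt B/(2\lambda)\le H$. A term with $e$ edits has at most $e/H$ groups after the first, and so at most $e$ inner epochs. Summing over the terms gives at most $Z$. □

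### 4.4 Unlimited time

**Proposition 10** *There is a learner, not necessarily efficient, that makes $O(Zk\log n)$ mistakes on every run.*

**Proof:** This is a weighted majority argument in the style of [14]. A marked formula has at most $(2n)^k$ terms, so it admits at most $\Gamma=n^{O(k)}$ different edits.

Keep a weight on every marked formula. To *spread* the weights, replace a weight $u$ on $\varphi$ by a weight $u(4\Gamma)^{-j}$ on the result of each sequence of $j\ge0$ edits from $\varphi$, adding up all contributions. This multiplies the total weight by at most $4/3$.

Start with weight 1 on $\varphi_0$, and spread. Predict by weighted majority. After a mistake, discard the weight of all formulas that voted wrongly, and spread again.

Just after the $M$th discarding, the total weight is at most $(2/3)^M$. By induction, the target of that trial still has weight at least $(4\Gamma)^{-Z'}$, where $Z'\le Z$ is the number of edits so far. Thus $M=O(Z\log\Gamma)$. □

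## 5 Concluding remarks and open problems

Under the planted clique conjecture, revision and tracking have very different costs for projective formulas whose projections may change. For terms of length $w=n^\beta\le\sqrt n$, an efficient learner pays logarithmically per edit in revision and almost $w$ per edit in tracking. Sloan and Szőrényi [16] observed that a revision algorithm cannot simply be applied repeatedly, because its output need not be syntactically close to the target. Theorem 1 shows that in this model no other efficient method avoids the difficulty.

Several ingredients of the proofs come from elsewhere. The formula of Section 3.1 turns tracking into switching within a pool of recurring conjunctions. This is the setting of long-term memory, studied for experts by Bousquet and Warmuth [5] and for kernel classes by Herbster et al. [10]. Storing past states, as the pool of Section 4.3 does, also goes back to [5]. Steps 1 and 2 of Lemma 3 form a hybrid argument in the sense of [9]. Amplifying an advantage against planted clique by passing to subgraphs is developed much further by Hirahara and Shimizu [11]. The capital update and the logarithmic inequality in Lemma 9 are those of [6], and the Cauchy–Schwarz step follows the classical analysis of the perceptron.

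The main open problem concerns long terms. On runs of polynomial length, and under the conjecture, the best exponent of $n$ in the cost of an edit equals $\beta$ for $\beta\le1/2$. For $1/2<\beta\le1$ we know only that it lies between $1/2$ and $\min\{\beta,\,2(1+\beta)/5\}$. Is it $1/2$ throughout this range?

Our efficient tracking bounds also count each change of projection as an edit. The lower bound remains valid if such changes are free, but we do not know whether $O(w\log n)$ mistakes per edit are then still enough.
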